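\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Exact Marginal Likelihood Asymptotics of Over-Specified Kalman Filters via Gramian Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden dimension of a linear Gaussian state-space model is commonly chosen by comparing Bayesian marginal likelihoods.
A model with too many states is singular, and the penalty that replaces BIC is $\lambda\log T-(\mu-1)\log\log T$ for a learning coefficient $\lambda$ and a multiplicity $\mu$.
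We determine both numbers for the standard noise-driven model, with unknown dynamics, loadings and noise covariances, observed along one trajectory.
The result covers every observation dimension $p$, every fitted order $n$, and a generic true system of every order $r\le n$.
If $r\ge p$, each redundant state adds $p/2$ to $\lambda$, and $\mu$ grows quadratically with the first $p$ redundant states.
If $r<p$, each adds $(p+r)/4$, less an explicit correction when $n<p$, and $\mu\le2$.
The proof reduces both cases to one polynomial normal form and measures its sublevel sets in coordinates that triangularize a reachability Gramian.
\end{abstract}

\section{Introduction}

Suppose that a time series $y_1,\dots,y_T\in\R^p$ is fitted with the latent linear dynamical system
\begin{subequations}\label{eq:ssm}
\begin{align}
x_{t+1}&=Ax_t+u_t,\qquad u_t\sim\mathcal N(0,U),\\
y_t&=Cx_t+v_t,\qquad v_t\sim\mathcal N(0,V),
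\end{align}
\end{subequations}
where $x_t\in\R^n$ is stationary, the noises are independent and unobserved, and all of $\theta=(A,C,U,V)$ is unknown.
The Kalman filter~\cite{kalman} returns the log-likelihood $\mathcal L_T(\theta)$.
Given a prior density $\varphi$, Bayesian selection of $n$ \cite[Chapter 5]{beal} rests on the free energy
\[
F_T=-\log\int e^{\mathcal L_T(\theta)}\varphi(\theta)\,d\theta .
\]
If the data come from a system $\theta_0$ with $r<n$ states, the parameters that reproduce their law form a singular set, and the Laplace approximation behind BIC~\cite{schwarz} fails.
For independent samples, singular learning theory~\cite{watanabe} replaces the BIC penalty by $\lambda\log T-(\mu-1)\log\log T$.
The pair $(\lambda,\mu)$ must be found separately for each model, and the singular BIC~\cite{sbic} needs its generic value for every pair of orders $r\le n$.

These values are known for reduced-rank regression~\cite{aw} and deep linear networks~\cite{aoyagi,lr}.
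They were recently obtained for two static relatives of~\eqref{eq:ssm}, factor analysis~\cite{fa} and probabilistic PCA~\cite{ppca}.
The closest work on dynamical models is by Naito and Yamazaki, who analysed the singularities and the marginal likelihood first for scalar states and observations~\cite{ny09} and then for vector-valued ones~\cite{ny14}.
To our knowledge, $(\lambda,\mu)$ has not been determined for a true system of arbitrary order with both noise covariances unknown.

Two features separate~\eqref{eq:ssm} from a regression on observed inputs.
First, the autocovariances $CA^kPC^\top$, with $P$ the state covariance, contain the loading matrix on both sides, so the usual input matrix is not a free parameter.
Second, the lag-zero term is absorbed by $V$, so a redundant state can also hide by becoming white noise.
As a result, no single cost per redundant state describes the model, and $\lambda$ need not be a multiple of $1/2$.

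We handle both features by treating Gramians as coordinates.
Triangular factors remove the regular directions of the model, and a triangularization of the reachability Gramian of the redundant states turns the remaining integral into a monomial one.
The paper provides: (i) closed forms for $\lambda$ and $\mu$ for all $p$, $n$ and $r$ (Section~\ref{sec:setting}); (ii) the free-energy expansion for one dependent trajectory, and a reduction of the model to a normal form (Section~\ref{sec:reduction}); (iii) matching volume bounds for that form (Section~\ref{sec:volumes}); and (iv) the resulting prediction regret and Bayes factors (Section~\ref{sec:consequences}).

\section{Free Energy of a State-Space Model}
\label{sec:setting}

Let $\mathcal P_n$ be the open set of parameters with $U,V\succ0$ and $A$ stable, that is, of spectral radius below one.
With $P=APA^\top+U$, the autocovariances $\Gamma_k=\mathbb E\,y_{t+k}y_t^\top$ are
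\begin{equation}\label{eq:acov}
\Gamma_0=CPC^\top+V,\qquad \Gamma_k=CA^kPC^\top\quad(k\ge1).
\end{equation}
Those of the true system are written $\Gamma_k^0$.

\begin{definition}[Nondegenerate system]
A system $\theta_0=(A_0,C_0,U_0,V_0)\in\mathcal P_r$ is nondegenerate if $A_0$ is invertible, $C_0$ has full rank, and the triple $(A_0,B_0,C_0)$ with $B_0=P_0C_0^\top$ is reachable and observable.
White noise, $r=0$, is included.
\end{definition}

Nondegeneracy is generic.
It fails on an algebraic set, and it holds when $A_0,U_0$ are diagonal, $A_0$ has distinct nonzero eigenvalues, and $C_0$ has full rank and no zero column.
Put
\[
h=n-r,\qquad
d_r=\begin{cases}p(2r+1),&r\ge p,\\[2pt] \tfrac12p(p+1)+rp+\tfrac12r(r+1),&r<p.\end{cases}
\]

\begin{theorem}[Learning coefficients]\label{thm:main}
Let the data come from a nondegenerate $\theta_0\in\mathcal P_r$, and let $n\ge\max(r,1)$.
Let $\varphi$ be bounded, compactly supported in $\mathcal P_n$, and bounded away from zero near the padded system
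$\theta_\circ=(A_0\oplus0,\,(C_0\ \ 0),\,U_0\oplus I,\,V_0)$.
Then
\begin{equation}\label{eq:expansion}
F_T=-\mathcal L_T(\theta_0)+\lambda\log T-(\mu-1)\log\log T+R_T,\qquad \sup_{T\ge4n}\mathbb E|R_T|<\infty .
\end{equation}
If $r\ge p$, then
\begin{equation}\label{eq:case1}
\lambda=\frac{d_r}2+\frac{hp}2,\qquad \mu=1+h+\sum_{i=1}^h\min(i,p).
\end{equation}
If $r<p$, then
\begin{equation}\label{eq:case2}
\lambda=\frac{d_r}2+\frac{h(p+r)}4-\frac14\sum_{i=1}^h(p-n+1-2i)_+ ,
\end{equation}
with $\mu=2$ if $p-n$ is odd and $0<p-n<2h$, and $\mu=1$ otherwise.
\end{theorem}

\noindent\textbf{Conventions.}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the dimensions, on $\theta_0$, on $\varphi$ and on the neighbourhood in use.
Unmarked matrix norms are operator norms, $\sk M=M-M^\top$, and $\ell=\log(1/\eps)$ with $\eps\downarrow0$.
For $f\ge0$, $\vol_w(f)$ is the Lebesgue measure of $\{f\le\eps\}$ near the point $w$.
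An upper bound on it refers to some neighbourhood of $w$, and a lower bound to every neighbourhood.

Bounds of the form $\eps^a\ell^b$ obey the usual rules~\cite{lin}.
They are unchanged when $f$ is replaced by a comparable function or composed with a submersion, and they multiply for a sum of functions of separate variables.
In particular, if $f$ is a sum of absolute values of analytic germs, only the ideal they generate matters.

We also use a consequence of the companion-matrix representation.
If $(m_k)_{k\ge k_0}$ satisfies a monic linear recurrence of order $d$ with roots in $|z|\le\varrho_0<1$, then for fixed $\varrho\in(\varrho_0,1)$,
\begin{equation}\label{eq:rec}
\|m_k\|\lesssim\varrho^k\sum_{j=0}^{d-1}\|m_{k_0+j}\|\qquad(k\ge k_0).
\end{equation}

\section{Reduction to a Normal Form}
\label{sec:reduction}

\subsection{The Sublevel-Volume Argument}

Let $\delta(\theta)=\sum_{k=0}^{2n}\|\Gamma_k-\Gamma^0_k\|$.

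\begin{lemma}[From volumes to free energy]\label{lem:stat}
If the prior mass of $\{\delta\le\eps\}$ is $\asymp\eps^{2\lambda}\ell^{\mu-1}$, then \eqref{eq:expansion} holds.
\end{lemma}

\begin{proof}
Cover the support of $\varphi$ by finitely many closed balls in $\mathcal P_n$ and work on their union.
By Cayley--Hamilton and \eqref{eq:rec}, $\|\Gamma_k-\Gamma_k^0\|\lesssim\varrho^k\delta$.
Let $\Sigma_\theta$ be the covariance of the stacked observations $y$, and $\Sigma_0$ the true one.
Uniformly in $T$, the matrices $\Sigma_\theta$, $\Sigma_\theta^{-1}$ and each of their $\theta$-derivatives have bounded norm, because $V\succ0$ and the derivatives of $\Gamma_k$ decay geometrically.
Hence the Kullback--Leibler divergence is $\asymp\|\Sigma_\theta-\Sigma_0\|_F^2\asymp T\delta^2$ for $T\ge4n$.

The difference between $\mathcal L_T(\theta_0)-\mathcal L_T(\theta)$ and this divergence is $\frac12\tr[(\Sigma_\theta^{-1}-\Sigma_0^{-1})(yy^\top-\Sigma_0)]$.
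Write $\Sigma_\theta-\Sigma_0=\sum_{k,i,j}(\Gamma_k-\Gamma_k^0)_{ij}E_{kij}$, with fixed block Toeplitz matrices $E_{kij}$ of norm at most $2$.
The difference is then $O(\sqrt T\,\delta\,\Xi)$, where
\[
\Xi=\sum_{k,i,j}\varrho^k\sup_\theta|\Xi_{kij}(\theta)|,\qquad
\Xi_{kij}=T^{-1/2}\tr\bigl[\Sigma_0^{-1}E_{kij}\Sigma_\theta^{-1}(yy^\top-\Sigma_0)\bigr].
\]
Each $\theta$-derivative of $\Xi_{kij}$ is a centred Gaussian quadratic form with variance bounded uniformly in $T,k,i,j$.
Sobolev embedding gives $\mathbb E\sup_\theta\Xi_{kij}^2\lesssim1$, so $\mathbb E\,\Xi^2\lesssim1$.
For constants $c_1,c_2>0$ we obtain
\[
c_1T\delta^2-c_2\Xi^2\le\mathcal L_T(\theta_0)-\mathcal L_T(\theta)\le c_2T\delta^2+c_2\Xi^2 .
\]
By the layer-cake formula, $\int e^{-cT\delta^2}\varphi\asymp T^{-\lambda}(\log T)^{\mu-1}$ for each $c>0$.
Integrating the two bounds proves the claim.
\end{proof}

By compactness, it suffices to bound $\vol_\theta(\delta)$ from above at every zero of $\delta$, and from below at $\theta_\circ$.
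We use $(A,C,P,\Gamma_0)$ as coordinates on $\mathcal P_n$.
The coordinate $\Gamma_0$ contributes a factor $\eps^{p(p+1)/2}$, and the rest is governed by the following function.

\begin{definition}[Normal form]
For $S\in\R^{h\times h}$, $X\in\R^{m\times h}$, $Y\in\R^{h\times m}$ and $D\in\R^{e\times h}$, let
\[
\cX=\begin{pmatrix}X\\D\end{pmatrix},\qquad \cY=\begin{pmatrix}Y&D^\top\end{pmatrix},\qquad
f_{h,m,e}=\|\sk(\cX\cY)\|+\sum_{k=1}^h\|\cX S^k\cY\| .
\]
Let $v_{h,m,e}(\eps)$ be the volume of $\{f_{h,m,e}\le\eps\}$ in the box $\|S\|\le\frac12$, $\|X\|,\|Y\|,\|D\|\le1$, with $v_{0,m,e}=1$.
\end{definition}

Section~\ref{sec:volumes} shows that each $v_{h,m,e}$ has order $\eps^a\ell^b$.
Every term of $f_{h,m,e}$ is homogeneous, so the order is the same on any bounded neighbourhood of the origin.

\subsection{Fewer True States than Outputs}

We first pass to square-root factors.
The likelihood sees such a factor only through its Gramian, so the relevant derivative is that of the Gramian identity, as in~\cite{corenflos}.
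The block-triangular normalization below is also used for factor analysis in \cite[Fact 3.5]{fa}.

\begin{proposition}[Normal form for $r<p$]\label{prop:tall}
If $r<p$, then $\vol_\theta(\delta)\lesssim\eps^{d_r}v_{h,r,p-r}$ at every zero of $\delta$, and the reverse bound holds at $\theta_\circ$.
\end{proposition}

\begin{proof}
Change the state basis by the Cholesky factor of $P$.
Then $\Gamma_k=CA^kC^\top$ for $k\ge1$, and $P$ no longer appears.
Do the same for the true system, and change the output basis so that $\Gamma_k^0=A_0^k\oplus0$.
Label the first $r$ outputs $a$ and the others $b$.
If $r=0$ we already have the normal form, so let $r\ge1$.

Near a zero, $\Gamma_1^{aa}=C_aAC_a^\top$ is invertible, so $C_a$ has full row rank.
Up to an orthogonal change of state basis we may therefore write
\[
C=\begin{pmatrix}L&0\\D_1&D\end{pmatrix},\qquad
A=\begin{pmatrix}I\\Y\end{pmatrix}A_{11}\begin{pmatrix}I&X\end{pmatrix}+(0\oplus S),
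\]
with $L$ and $A_{11}$ invertible of size $r$.
Together with the orthogonal matrix, these variables parametrize $(A,C)$ by a submersion.

Wedderburn's rank reduction reads $0\oplus S=A-AC_a^\top(\Gamma_1^{aa})^{-1}C_aA$.
Thus, for $i,j\ge0$,
\[
N_{ij}:=CA^i(0\oplus S)A^jC^\top=\Gamma_{i+j+1}-\Gamma_{i+1}^{\cdot a}(\Gamma_1^{aa})^{-1}\Gamma_{j+1}^{a\cdot}.
\]
The right side vanishes for the true sequence.
Conversely, these identities determine every $\Gamma_k$, $k\geq 1$, from the $N_{ij}$ and the blocks $\Gamma_1^{aa},\Gamma_1^{ab},\Gamma_1^{ba},\Gamma_2^{aa}$: use $N_{00}$ for $\Gamma_1$, then $N_{10}$ and $N_{01}$ for $\Gamma_2$, then $N_{i1}$ for $\Gamma_{i+2}$.
The ideal of $(\Gamma_k-\Gamma_k^0)_{k\ge1}$ is therefore generated by the $N_{ij}$ and the errors in those four blocks.

Over the ring of analytic germs, the columns of the matrices $A^jC^\top$ span the smallest $A$-invariant module that contains the columns of $C^\top$.
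Since $L$ and $A_{11}$ are invertible, this module is the direct sum of the first $r$ coordinates and the span of the columns of the $S^j\cY$.
The same holds for rows.
Hence the $N_{ij}$ generate the same ideal as the $\cX S^k\cY$ with $k\ge1$, and $k\le h$ suffices by Cayley--Hamilton.

The four blocks are
\begin{gather*}
\Gamma_1^{aa}=LA_{11}L^\top,\qquad \Gamma_2^{aa}=\Gamma_1^{aa}L^{-\top}(I+XY)L^{-1}\Gamma_1^{aa},\\
\Gamma_1^{ba}=(D_1+DY)A_{11}L^\top,\qquad \Gamma_1^{ab}=LA_{11}(D_1^\top+XD^\top).
\end{gather*}
Their errors generate the same ideal as $\sk(XY)$ and $(X-Y^\top)D^\top$, which make up $\sk(\cX\cY)$, together with
\[
\xi=\bigl(LA_{11}L^\top-A_0,\ \ L^\top L-I-\tfrac12(XY+Y^\top X^\top),\ \ D_1+DY\bigr).
\]
The differential $dL^\top L+L^\top dL$ maps onto the symmetric matrices, so the map to $(\xi,S,X,Y,D)$ is a submersion.
Thus $\delta\asymp\|\Gamma_0-\Gamma_0^0\|+\|\xi\|+f_{h,r,p-r}$, where $\Gamma_0$ and $\xi$ have $d_r$ coordinates in total.
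At $\theta_\circ$ we have $(S,X,Y,D)=0$.
\end{proof}

\subsection{At Least as Many True States as Outputs}

For a stable triple $w=(A,B,C)$ with $p$ inputs and outputs, let $G_w(z)=C(z-A)^{-1}B$.
Let $g(w)$ be its $L^2$ distance on the unit circle from $G_0=G_{(A_0,B_0,C_0)}$.
The next lemma uses an explicit version of the slice construction for quiver representations~\cite{lbp}.

\begin{lemma}[Splitting off the true system]\label{lem:split}
On triples of order $r+h$, $\vol_w(g)\lesssim\eps^{2rp}v_{h,p,0}$ at every zero of $g$.
For $h=0$ the reverse bound also holds.
\end{lemma}

\begin{proof}
By the Kalman decomposition~\cite{kailath}, a zero is block upper triangular in some basis, with diagonal blocks that are reachable and unobservable, minimal, and unreachable.
Conjugate by $\diag(tI,I,t^{-1}I)$ and let $t\to0$.
After reordering, this shows that the closure of its orbit contains
\[
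w_*=\Bigl(A_0\oplus S_*,\ \tbinom{B_0}{0},\ (C_0\ \ 0)\Bigr)
\]
for some stable $S_*$.
An upper bound near $w_*$ transfers to every point whose orbit meets that neighbourhood, so it suffices to treat $w_*$.

Choose $E,E'$ so that $O=\left(\begin{smallmatrix}A_0&B_0\\E&E'\end{smallmatrix}\right)$ is orthogonal in a basis where the reachability Gramian is $I$.
Choose $J,J'$ so that $\left(\begin{smallmatrix}A_0&J\\C_0&J'\end{smallmatrix}\right)$ is orthogonal in a basis where the observability Gramian is $I$.
Let $(A_\xi,B_\xi,C_\xi)$, $\xi\in\R^{2rp}$, be an affine slice through $(A_0,B_0,C_0)$ transverse to its $r^2$-dimensional orbit, and set
\[
A=\begin{pmatrix}A_\xi&JX\\YE&S\end{pmatrix},\qquad B=\begin{pmatrix}B_\xi\\YE'\end{pmatrix},\qquad C=\begin{pmatrix}C_\xi&J'X\end{pmatrix}.
\]
Together with changes of basis, this is a submersion at $w_*$.
Indeed, an infinitesimal change of basis with lower-left block $Q$, combined with $Y$, moves $(A_{21}\ \ B_2)$ by $(Q\ \ Y)O-(S_*Q\ \ 0)$.
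In the basis where $O$ is orthogonal, multiplying by $O^\top$ gives $(Q-S_*QA_0^\top,\ Y-S_*QE^\top)$.
This is a bijective function of $(Q,Y)$ by stability.
The blocks $A_{12},C_2$ are treated by transposition, and the diagonal blocks are covered by construction.

Put $\Delta=X(z-S)^{-1}Y$ and $R_0=(z-A_0)^{-1}$.
The functions $\Theta_L=J'+C_0R_0J$ and $\Theta_R=E'+ER_0B_0$ are unitary on the circle.
Eliminating the second block of states gives
\[
G_w-G_0=dG[\xi]+\Theta_L\Delta\Theta_R+O\bigl((\|\xi\|+\|\Delta\|_\infty)^2\bigr),
\]
where $dG=dC\,R_0B_0+C_0R_0\,dB+C_0R_0\,dA\,R_0B_0$.
In the basis where $O$ is orthogonal, $R_0B_0\Theta_R^*=(I-zA_0^\top)^{-1}E^\top$, which contains only nonnegative powers of $z$.
So do $\Theta_L^*C_0R_0$, $\Theta_L^*$ and $\Theta_R^*$, and therefore $\Theta_L^*\,dG\,\Theta_R^*$.
Since $\Delta$ contains only negative powers, the two leading terms are orthogonal in $L^2$.

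Finally, $dG[\xi]\ne0$ for $\xi\ne0$.
To see this, let $\mathcal O,\mathcal R$ be the observability and reachability matrices, both of rank $r$.
If $d(\mathcal O\mathcal R)=0$, then $d\mathcal R=Q\mathcal R$ and $d\mathcal O=-\mathcal OQ$ for some $Q$.
Then $d(\mathcal OA\mathcal R)=0$ gives $dA=QA_0-A_0Q$, so the direction is tangent to the orbit.

By \eqref{eq:rec}, $\|\Delta\|_\infty\asymp\|\Delta\|_2\asymp\sum_{k=0}^h\|XS^kY\|$.
Hence $g\asymp\|\xi\|+\|\Delta\|_2\gtrsim\|\xi\|+f_{h,p,0}$, which proves both claims.
\end{proof}

\begin{proposition}[Normal form for $r\ge p$]\label{prop:wide}
If $r\ge p$, then at each zero of $\delta$ there are $h_1+h_2=h$ with
$\vol_\theta(\delta)\lesssim\eps^{d_r}v_{h_1,p,0}\,v_{h_2,p,0}$.
Moreover $\vol_{\theta_\circ}(\delta)\gtrsim\eps^{d_r}v_{h,p,0}$.
\end{proposition}

\begin{proof}
The columns of $\Gamma_1^0,\Gamma_2^0,\dots$ span $\R^p$, so $C$ has full row rank near any zero.
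Introduce a skew-symmetric variable $N\in\R^{p\times p}$ and put $B=PC^\top+C^\dagger N$.
The map $(A,C,P,N)\mapsto(A,B,C)$ is a submersion.
Indeed, $dN$ accounts for the skew part of $C\,dB$.
When $C\,dB$ is symmetric, the equation $dP\,C^\top=dB$ has the symmetric solution
\[
dP=dB\,C^{\dagger\top}+C^\dagger dB^\top(I-C^\dagger C).
\]
Since $\sk(CB)=2N$,
\[
\|N\|+\sum_{k=1}^{2n}\|\Gamma_k-\Gamma_k^0\|\ \asymp\ \delta_1:=\|\sk(CB)\|+\sum_{k=1}^{2n}\|CA^kB-\Gamma^0_k\| .
\]
Accounting for $\Gamma_0$ and $N$, volume bounds for $\delta$ are those for $\delta_1$ multiplied by $\eps^{p(p+1)/2-p(p-1)/2}=\eps^p$.

At a zero, split $A$ into an invertible part and a nilpotent part of size $h_2$.
Their spectra are disjoint, so nearby triples are parametrized submersively by a change of basis and a direct sum $w'\oplus(S,Y,X)$, with $w'=(A',B',C')$.
The sequence $CA^kB-\Gamma_k^0$, $k\ge1$, is the sum of $C'A'^kB'-C_0A_0^kB_0$ and $XS^kY$.
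These satisfy recurrences with coprime characteristic polynomials $\chi_{A'}\chi_{A_0}$ and $\chi_S$.
By B\'ezout's identity and \eqref{eq:rec}, each is $O(\delta_1)$.
The first recurrence has no zero root, so it can be run backwards to give $C'B'-C_0B_0=O(\delta_1)$.
As $C_0B_0$ is symmetric, we conclude that
\[
\delta_1\asymp g(w')+f_{h_2,p,0}(S,X,Y).
\]
At the zero, $w'$ realizes $G_0$, so its order is $r+h_1$ with $h_1\ge0$.
Lemma~\ref{lem:split} gives the upper bound.
At $\theta_\circ$ we have $h_1=0$ and $(S,X,Y)=0$, which gives the lower bound.
\end{proof}

\section{Volumes via Gramian Coordinates}
\label{sec:volumes}

\subsection{The Case $e=0$}

Let $K(h,m)=h+\sum_{i=1}^h\min(i,m)$.
We will also need the variant $f^\triangle_{h,m}$ of $f_{h,m,0}$ in which $\|\sk(XY)\|$ is replaced by $\sum_{i<j}|(XY)_{ij}|$.
Upper bounds are easier over $\mathbb C$, where every matrix can be triangularized.
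They transfer to $\R$ by a standard comparison; see~\cite{saito} for the thresholds.

\begin{lemma}[Real and complex volumes]\label{lem:complex}
Let $f$ be a sum of absolute values of real polynomials.
If $\{f\le\eps\}$ has volume $O(\eps^{2a}\ell^b)$ near the origin of $\mathbb C^N$, then it has volume $O(\eps^a\ell^b)$ near the origin of $\R^N$.
\end{lemma}

\begin{proof}
Take a principalization of the ideal defined over $\R$~\cite{hironaka}.
Each real point above the origin has real local coordinates in which $f\asymp\prod|u_j|^{\alpha_j}$ and the Jacobian is $\asymp\prod|u_j|^{\nu_j-1}$, also for complex $u$.
Let $a'=\min\nu_j/\alpha_j$, attained $b'+1$ times.
The chart contributes order $\eps^{a'}\ell^{b'}$ to the real volume and $\eps^{2a'}\ell^{b'}$ to the complex volume.
Finitely many charts cover the real fibre.
\end{proof}

\begin{proposition}[Volume for $e=0$]\label{prop:core}
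For $h,m\ge1$, $v_{h,m,0}\asymp\eps^{hm}\ell^{K(h,m)}$.
The corresponding volume for $f^\triangle_{h,m}$ is $O(\eps^{hm}\ell^{h+hm})$.
\end{proposition}

\begin{proof}
Work over $\R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively, and ignore null sets.
The map $\sk$ always uses the plain transpose.

\emph{Step 1: integrating out $X$.}
Define
\[
W=\sum_{k\ge0}S^kYY^*S^{*k}=LL^*,\qquad H=I-Y^*W^{-1}Y .
\]
Since $W=SWS^*+YY^*$, the matrix $L^{-1}(SL\ \ Y)$ has orthonormal rows.
By \eqref{eq:rec}, $\sum_{k=1}^h\|XS^kY\|\asymp\|XSL\|_F$.
Take a singular value decomposition $L^{-1}Y=Q_1\diag(c_j)Q_2^*$, with $c_j=0$ for $j>\min(h,m)$, and put $\hat X=Q_2^\top XLQ_1$.
Then
\[
f_{h,m,0}^2\asymp\sum_{i\le m,\,j\le h}(1-c_j^2)|\hat x_{ij}|^2+\sum_{i<j\le m}|c_j\hat x_{ij}-c_i\hat x_{ji}|^2 .
\]
This form splits into blocks of size at most two, and its determinant is $\prod_{i\le m}(1-c_i^2)\prod_{i<j\le m}(1-c_i^2c_j^2)$.
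The numbers $1-c_i^2$, $i\le m$, are the eigenvalues of $H$, and $1-c_i^2c_j^2\asymp\max(1-c_i^2,1-c_j^2)$.
Let $\pi_j(H)$ be the product of the $j$ largest eigenvalues of $H$.
For fixed $(S,Y)$, the set of all $X$ with $f_{h,m,0}\le\eps$ thus has volume
\begin{equation}\label{eq:Psi}
\asymp(\eps^{hm}/\Psi)^\beta,\qquad \Psi^2=(\det W)^m\prod_{j=1}^m\pi_j(H).
\end{equation}
Also $\sigma_{\min}(SL)\gtrsim|\det SL|=(\det W\det H)^{1/2}\gtrsim\Psi$.
So this set lies in the unit ball when $\Psi\ge\sqrt\eps$ and $\eps$ is small.

\emph{Step 2: triangularizing the Gramian.}
By a unitary change of basis, take $S$ lower triangular with diagonal $a_1,\dots,a_h$.
Over $\R$ we restrict to matrices with real spectrum, which is enough for a lower bound.
For unitarily invariant integrands, $dS$ becomes a constant times $\prod_{j<i}|a_i-a_j|^\beta$ times Lebesgue measure on triangular matrices \cite[Section 6.3]{hkpv}, \cite{edelman}.

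The matrix $W$ is the Gram matrix of the rows $\phi_i$ of $(I-zS)^{-1}Y$ in the Hardy space $\mathbb H$ of row vectors.
We orthogonalize these rows in order, as in Hammarling's method~\cite{hammarling} and the tangential Schur algorithm~\cite{hop}.
Suppose that the orthogonal complement of $\phi_1,\dots,\phi_{i-1}$ is $\mathbb H\Theta_{i-1}$, with $\Theta_{i-1}$ analytic in the disc and unitary on the circle; initially $\Theta_0=I$.
The projection of $\phi_i$ on this complement is $\psi_i\Theta_{i-1}$, where $\psi_i$ is the analytic part of $\phi_i\Theta_{i-1}^*$.

The map $\phi_i\mapsto\psi_i$ commutes with the backward shift and annihilates $\phi_1,\dots,\phi_{i-1}$.
The backward shift sends $\phi_i$ to $a_i\phi_i+\sum_{j<i}S_{ij}\phi_j$, so it sends $\psi_i$ to $a_i\psi_i$.
Hence $\psi_i=b_i/(1-a_iz)$ for a row vector $b_i$.
With $u_i=b_i/\|b_i\|$, the induction continues with
\[
\Theta_i=\Bigl(I-u_i^*u_i+\frac{z-\bar a_i}{1-a_iz}\,u_i^*u_i\Bigr)\Theta_{i-1}.
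\]
Let $Y_i$ be row $i$ of $Y$.
From $\phi_i=(1-a_iz)^{-1}(Y_i+z\sum_{j<i}S_{ij}\phi_j)$ we get
\begin{equation}\label{eq:b}
b_i=Y_i\,\Theta_{i-1}(\bar a_i)^*+b_i',\qquad
|\det\Theta_{i-1}(\bar a_i)|=\prod_{j<i}\Bigl|\frac{a_i-a_j}{1-\bar a_ia_j}\Bigr| ,
\end{equation}
where $b'_i$ depends only on $S$ and the earlier rows, and $\|b_i'\|\lesssim\sum_{j<i}\|Y_j\|$.
The Jacobian of $Y\mapsto(b_i)$ therefore cancels the Vandermonde factor.
Our measure is comparable to Lebesgue measure in the $b_i$ and the entries of the triangular $S$.

On the box the $b_i$ are bounded, and Gram--Schmidt gives $\det W\asymp\prod_i\|b_i\|^2$.
Projecting a constant row vector on $\mathbb H\Theta_h$ and on its complement shows that $H=H_h$, where $H_i=\Theta_i(0)^*\Theta_i(0)$.
These matrices satisfy
\begin{equation}\label{eq:H}
H_i=\Theta_{i-1}(0)^*\bigl(I-(1-|a_i|^2)u_i^*u_i\bigr)\Theta_{i-1}(0).
\end{equation}

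\emph{Step 3: a monomial bound.}
Let $x_1\ge\dots\ge x_m$ be the eigenvalues of $H_{i-1}$, and $x_{m+1}=0$.
Let $\hat u_{i1},\dots,\hat u_{im}$ be the coordinates of $u_i$ in the corresponding left singular basis of $\Theta_{i-1}(0)$.
This basis depends only on earlier variables, so $\hat u_i$ is still uniform on the sphere.
By \eqref{eq:H}, $H_i$ is unitarily equivalent to
$\diag(\sqrt x)\,(I-(1-|a_i|^2)\hat u_i^*\hat u_i)\diag(\sqrt x)$.
The leading $j\times j$ minor of this matrix is $x_1\cdots x_j\,t_{ij}$, where
\[
t_{ij}=|a_i|^2+(1-|a_i|^2)\sum_{l>j}|\hat u_{il}|^2 .
\]
Every other principal minor of that size is at most $x_1\cdots x_{j-1}x_{j+1}$.
Since $\pi_j$ lies between any one principal minor and the sum of all of them,
\begin{equation}\label{eq:sandwich}
t_{ij}\le\frac{\pi_j(H_i)}{\pi_j(H_{i-1})}\le t_{ij}+2^m\frac{x_{j+1}}{x_j}.
\end{equation}
Put $k_i=\min(i,m)$.
As $I-H_i$ has rank at most $i$, the ratio equals one for $j\le m-k_i$.
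Set $\omega_{im}=|a_i|$ and $\omega_{ij}=|\hat u_{i,j+1}|$ for $j<m$.
Then $t_{ij}\gtrsim\omega_{ij}^2$, and so
\begin{equation}\label{eq:monomial}
\Psi\gtrsim\prod_{i=1}^h\Bigl(\|b_i\|^m\prod_{m-k_i<j\le m}\omega_{ij}\Bigr).
\end{equation}
The right side has $K(h,m)$ factors.

\emph{Step 4: the upper bounds.}
Take $\beta=2$ and $0<\eta<1/2$.
When raised to the power $-2(1-\eta)$ and integrated, each factor in \eqref{eq:monomial} contributes $O(1/\eta)$.
For the coordinates of $\hat u_i$ this follows from the Dirichlet integral.
By \eqref{eq:Psi}, the complex volume is
\[
\lesssim\int\min(1,\eps^{hm}/\Psi)^2\le\eps^{2hm(1-\eta)}\int\Psi^{-2(1-\eta)}\lesssim\eps^{2hm(1-\eta)}\eta^{-K(h,m)} .
\]
Choose $\eta=1/\ell$, and apply Lemma~\ref{lem:complex} and homogeneity.

For $f^\triangle_{h,m}$, row $j$ of $X$ lies in an ellipsoid with matrix $W-Y_{[j]}Y_{[j]}^*$, where $Y_{[j]}$ holds the first $j$ columns of $Y$.
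Its determinant is $\det W$ times the leading $j\times j$ minor of $H$.
So \eqref{eq:Psi} holds with leading minors in place of the $\pi_j$.
Express $u_i$ in the basis given by the QR decomposition of $\Theta_{i-1}(0)$.
Then \eqref{eq:H} multiplies the $j$th leading minor by exactly $t_{ij}$.
Thus \eqref{eq:monomial} holds with every $k_i$ replaced by $m$, and the same argument applies.

\emph{Step 5: the lower bound.}
Take $\beta=1$, and keep the strictly lower entries of $S$ in a small fixed cube.
Let $\|b_i\|=\eps^{\gamma_i}$ with $\gamma_i\in[\frac1{8hm},\frac1{4hm}]$.
For $j>m-k_i$, let $\omega_{ij}=\eps^{\gamma_{ij}}$ with $\gamma_{ij}$ in a short fixed interval around $\alpha^i(j-m+k_i)^2$.
We choose $\alpha>0$ small first, and the intervals afterwards.
Put $\gamma_{ij}=0$ for $0\le j\le m-k_i$.
The $\omega_{ij}$ decrease in $j$, so $t_{ij}\asymp\omega_{ij}^2$ for $j>m-k_i$.

We claim that $\pi_j(H_i)\asymp\prod_{i'\le i}\eps^{2\gamma_{i'j}}$, by induction on $i$.
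Only the indices $m-k_i<j<m$ need an argument, and for these $i\ge2$ and $j\ge m-k_{i-1}$.
The induction hypothesis gives $x_{j+1}/x_j\asymp\eps^{2\tau}$ with
\[
\tau=\sum_{i'<i}(\gamma_{i',j+1}-2\gamma_{i'j}+\gamma_{i',j-1}).
\]
At the centres of the intervals every term is nonnegative and the last is at least $\alpha^{i-1}$.
Hence $\tau\ge\alpha^{i-1}>\alpha^im^2\ge\gamma_{ij}$, and $\tau>\gamma_{ij}$ persists on short intervals.
The last term of \eqref{eq:sandwich} is then negligible, which proves the claim.
So \eqref{eq:monomial} is two-sided on this region, and $\Psi\ge\sqrt\eps$ if $\alpha$ is small.

The exponents of the $|a_i|$ are distinct and $O(\alpha)$.
As $\|\Theta_{i-1}(a_i)\|\le1$, \eqref{eq:b} gives $\|\Theta_{i-1}(a_i)^{-1}\|\lesssim\eps^{-O(\alpha)}$.
Solving \eqref{eq:b} row by row gives $\|Y\|\lesssim\eps^{1/(8hm)-O(\alpha)}$, so the region lies in the box.
Finally, any $k_i-1\le m-1$ coordinates of a uniform unit vector have a joint density bounded below near zero.
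Therefore
\[
v_{h,m,0}\gtrsim\eps^{hm}\int\prod_i\frac{d\|b_i\|}{\|b_i\|}\prod_{i,\ j>m-k_i}\frac{d\omega_{ij}}{\omega_{ij}}\asymp\eps^{hm}\ell^{K(h,m)}.\qedhere
\]
\end{proof}

\subsection{The Case $e\ge1$}

Let $h,e\ge1$ and $m\ge0$.
The block $D$ appears in both $\cX$ and $\cY$, and we show that this removes the logarithms of Proposition~\ref{prop:core}.
Rescale $X,Y,D$ by $R=\eps^{-1/2}$, so that
\begin{equation}\label{eq:rescale}
v_{h,m,e}=\eps^{hm+he/2}\,|\mathcal E|,\qquad
\mathcal E=\bigl\{\|S\|\le\tfrac12,\ \|X\|,\|Y\|,\|D\|\le R,\ f_{h,m,e}\le1\bigr\}.
\end{equation}
Let $\sigma_1\ge\dots\ge\sigma_h$ be the eigenvalues of $(D^\top D)^{1/2}$.
Let $\Lambda$ have the same eigenvectors and eigenvalues $\max(\sigma_i,1)$.
Define
\[
S'=\Lambda S\Lambda,\qquad Y'=\Lambda^{-1}Y,\qquad Z'=(X-Y^\top)\Lambda,\qquad X'=X\Lambda^{-1}=Y'^\top+Z'\Lambda^{-2}.
\]
Then $\sk(XY)=\sk(Z'Y')$ and $dS\,dX\,dY\,dD=dS'\,dY'\,dZ'\,\nu(dD)$, where $\nu(dD)=(\det\Lambda)^{-2h}dD$ on $\|D\|\le R$.
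Write $|\nu|$ for the total mass.

\begin{lemma}[Mass and tails of $\nu$]\label{lem:nu}
Let $\iota=1$ if $e-h+1=2i$ for some $1\le i\le h$, and $\iota=0$ otherwise. Then
\[
|\nu|\asymp R^{\sum_{i=1}^h(e-h+1-2i)_+}(\log R)^\iota .
\]
For $\tau\ge1$, we have $\nu(\sigma_h\le1/\tau)\lesssim|\nu|/\tau$ if $h\le e$, and $\nu(\sigma_1\ge\tau)\lesssim|\nu|/\tau$ if $h>e$.
\end{lemma}

\begin{proof}
The nonzero singular values have Lebesgue density proportional to $\prod_i\sigma_i^{|h-e|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$.
This is at most $\prod_i\sigma_i^{h+e-2i}$, and comparable to it when $\sigma_i\ge2\sigma_{i+1}$ for all $i$.
So $\nu$ is dominated by the product over $i\le\min(h,e)$ of the measures $\sigma^{h+e+1-2i}\max(\sigma,1)^{-2h}\,d\sigma/\sigma$ on $(0,R]$.
The exponent of $\sigma$ is at least $1$ below one, and equals $e-h+1-2i$ above one.
This gives the upper bound on $|\nu|$.
For the matching lower bound, take $\sigma_i\asymp R$ where the latter exponent is positive, $\sigma_i\asymp1$ where it is negative, and let $\sigma_i$ range in between where it is zero.
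The tail bounds follow by restricting one factor of the product.
\end{proof}

\begin{lemma}[Conditional volume]\label{lem:cond}
There is a constant $c$ such that, for every $D$ and $\rho\ge2$, the set of $(S',Y',Z')$ that come from $\mathcal E$ and have norms at most $\rho$ has volume $O(\log^c\rho)$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the weights.}
Rotate so that $D$ is diagonal.
Let $s$ be the number of $\sigma_i>1$, and use blocks of sizes $s$ and $h-s$, so that $\Lambda=\Lambda_1\oplus I$.
Put $M=S_{22}$ and $B=S'_{21}$.
Write column $j$ of $Y'$ as $\binom{\alpha_j}{\upsilon_j}$, with $\alpha_j\in\R^s$.
Let $\cY_s=\bigl(\binom{\Lambda_1}0\ \ Y\bigr)$, whose columns are columns of $\cY$, and write $S^k\cY_s=\binom{P_k}{Q_k}$.

On $\mathcal E$ we have $\Lambda_1P_k=O(1)$ for all $k\ge1$, by \eqref{eq:rec}.
The columns of $Q_1$ are those of $B$ and the vectors $B\alpha_j+M\upsilon_j$.
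Moreover $Q_{k+1}=MQ_k+B\cdot O(1)$.
By induction on $k$, a row vector $\chi$ with $\chi Q_k=O(1)$ for all $k\ge1$ satisfies $\chi M^kQ_1=O(1)$ for $0\le k\le h$.

Call a row $(\zeta,\chi)\in\R^s\times\R^{h-s}$ \emph{admissible} if
\[
\zeta=O(1),\qquad \chi M^kB=O(1),\qquad \chi M^k(B\alpha_j+M\upsilon_j)=O(1)\qquad(0\le k\le h,\ 1\le j\le m).
\]
We have $\Lambda_1P_1=\bigl(S'_{11},\ (S'_{11}\ S'_{12})Y'\bigr)$ and $\Lambda_1P_{k+1}=S'_{11}\Lambda_1^{-1}P_k+S'_{12}Q_k$.
Hence the $s$ rows of $(S'_{11}\ S'_{12})$ are admissible and satisfy $\zeta\alpha_j+\chi\upsilon_j=O(1)$ for every $j$.

Now fix $(S',Y')$ and the first $i-1$ rows of $Z'$.
Let $(\zeta,\chi)$ be the difference of two possible values of row $i$.
The bound on $(X-Y^\top)D^\top$ gives $\zeta=O(1)$.
The bound on $XS^k\cY_s$ gives $\zeta\Lambda_1^{-1}P_k+\chi Q_k=O(1)$, so the difference is admissible.
The bound on $\sk(Z'Y')$ gives $\zeta\alpha_j+\chi\upsilon_j=O(1)$ for $j<i$.

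A set has no more volume than its difference set.
By Fubini, it therefore suffices to bound the volume $\mathcal V_0(\rho)$ of the tuples
\[
\bigl(M,\ B,\ (\alpha_j,\upsilon_j)_{j\le m},\ (\zeta_i,\chi_i)_{i\le s+m}\bigr)
\]
of norm $O(\rho)$, with $\|M\|\le\frac12$, in which every row $(\zeta_i,\chi_i)$ is admissible and
\[
\zeta_i\alpha_j+\chi_i\upsilon_j=O(1)\qquad\text{for } i\in I_j:=\{1,\dots,s\}\cup\{s+j+1,\dots,s+m\}.
\]

\emph{Step 2: pivoting.}
Let $\mathcal V_j$ be the same volume with $\alpha_1,\dots,\alpha_j$ fixed at zero, allowing larger implied constants at each stage.
We show that $\mathcal V_{j-1}(\rho)\lesssim(\log\rho)\,\mathcal V_j(\rho^2)$.
This is trivial for $s=0$.
Otherwise fix $\alpha_j$ and rotate $\R^s$ so that $\alpha_j=(t,0,\dots,0)^\top$ with $t\ge0$.
If $t\le1$, every term containing $\alpha_j$ is $O(1)$ and can be dropped.

If $t>1$, let $b$ be the first column of $B$ and substitute
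\begin{gather*}
\bar b=tb+M\upsilon_j,\qquad \bar\upsilon_j=\upsilon_j/t,\qquad \bar\zeta_{i1}=t\zeta_{i1}+\chi_i\upsilon_j\quad(i\in I_j),\\
\bar\alpha_{l1}=\alpha_{l1}/t,\qquad \bar\upsilon_l=\upsilon_l-\alpha_{l1}\upsilon_j/t\quad(l>j).
\end{gather*}
For $l>j$ this preserves $B\alpha_l+M\upsilon_l$, and it preserves $\zeta_i\alpha_l+\chi_i\upsilon_l$ for $i\in I_l\subset I_j$.
The conditions for $l<j$ are unaffected.
The old conditions for index $j$ bound $\bar\zeta_{i1}$ and $\chi_iM^k\bar b$.
The identities $M\bar\upsilon_j=\bar b/t-b$ and $\chi_i\bar\upsilon_j=\bar\zeta_{i1}/t-\zeta_{i1}$ then give the conditions for index $j$ with $\alpha_j=0$.

The new variables are $O(\rho^2)$, and the Jacobian is
$t^{h-s}\,t^{-(h-s)}\,t^{s+m-j}\,t^{-(m-j)}=t^s$.
Integrating $\max(1,\|\alpha_j\|)^{-s}$ over $\|\alpha_j\|\lesssim\rho$ gives $O(\log\rho)$, as required.

\emph{Step 3: the remaining set.}
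In $\mathcal V_m$ the $\zeta_i$ are bounded.
Consider the triple with state matrix $M$, output rows $\chi_i$ and input matrix $(B,\upsilon_1,\dots,\upsilon_m)$.
After the order of its inputs and outputs is reversed, it satisfies $f^\triangle_{h-s,s+m}=O(1)$.
Rescale its inputs and outputs to the unit ball and apply Proposition~\ref{prop:core}.
The powers of $\rho$ cancel, leaving a power of $\log\rho$.
If $h=s$ or $s+m=0$, the volume is simply bounded.
\end{proof}

\begin{proposition}[Volume for $e\ge1$]\label{prop:tied}
With $\iota$ as in Lemma~\ref{lem:nu},
\[
v_{h,m,e}\asymp\eps^{\,hm+\frac{he}2-\frac12\sum_{i=1}^h(e-h+1-2i)_+}\,\ell^{\,\iota}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:rescale} and Lemma~\ref{lem:nu}, we must show that $|\mathcal E|\asymp|\nu|$.
If $S',Y',Z'$ lie in a small fixed ball, then $\cX\Lambda^{-1}$ and $\Lambda^{-1}\cY$ are bounded.
The matrices $\Lambda S^k\Lambda=S'(\Lambda^{-2}S')^{k-1}$, $Z'Y'$ and $Z'\Lambda^{-1}D^\top$ are small.
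So the point lies in $\mathcal E$ for every $\|D\|\le R$, and $|\mathcal E|\gtrsim|\nu|$.

For the upper bound, let $\mathcal E_\rho$ be the part of $\mathcal E$ on which $\max(\|S'\|,\|Y'\|,\|Z'\|)\in(\rho/2,\rho]$.
By Lemma~\ref{lem:cond}, bounded values of this maximum contribute $O(|\nu|)$.
It therefore suffices to prove $|\mathcal E_\rho|\lesssim\rho^{-c'}|\nu|$ for large $\rho$ and some $c'>0$, and to sum over dyadic $\rho$.
Put
\[
\kappa=\|S'\|+\|Z'\|+\|S'Y'\|+\|X'S'\|,\qquad \eta=\frac1{4h^2+2hm},\qquad \eta'=\frac{\eta}{2(he+1)} .
\]

\emph{The part $\kappa\le\rho^\eta$.}
Here $\|Y'\|>\rho/2$.
Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $Y'$, and $\tau_i^+=\max(\tau_i,1)$.
We have $X'S'Y'=XSY=O(1)$ and $\|X'-Y'^\top\|\le\rho^\eta$.
So $S'$, $S'Y'$, $Y'^\top S'$ and $Y'^\top S'Y'$ are all $O(\rho^{2\eta})$.
Given $Y'$, this confines $S'$ to volume $O(\rho^{2h^2\eta})\prod_i(\tau_i^+)^{-2h}$.

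In the singular bases of $Y'$, the bound on $\sk(Z'Y')$ confines each $Z'_{ji}$, $i<j\le m$, to an interval of length $O(1/\tau_i)$, given the entries above the diagonal.
So $Z'$ has volume $O(\rho^{hm\eta})\prod_i(\tau_i^+)^{-(m-i)}$.
The measure $dY'$ is dominated by $\prod_i\tau_i^{h+m+1-2i}d\tau_i/\tau_i$.
The net exponent of each $\tau_i>1$ is $1-h-i\le-1$.
As $\tau_1>\rho/2$, this part has volume $\lesssim\rho^{(2h^2+hm)\eta-1}|\nu|=\rho^{-1/2}|\nu|$.

\emph{The part $\kappa>\rho^\eta$, when $h\le e$.}
We have $D^\top D\succeq\min(\sigma_h,1)^2\Lambda^2$, and the matrices $DSD^\top$, $DSY$, $XSD^\top$ and $(X-Y^\top)D^\top$ are $O(1)$.
Hence $\kappa\lesssim\min(\sigma_h,1)^{-2}$, which forces $\sigma_h\lesssim\rho^{-\eta/2}$.
Lemmas~\ref{lem:nu} and~\ref{lem:cond} bound the volume by $O(\rho^{-\eta/2}\log^c\rho)\,|\nu|$.

\emph{The part $\kappa>\rho^\eta$, when $h>e$.}
Now $|\nu|\asymp1$.
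By the same two lemmas, the points with $\sigma_1>\rho^{\eta'}$ contribute $O(\rho^{-\eta'}\log^c\rho)$.
At the other points $\|\Lambda\|\le\rho^{\eta'}$ and $\|S'\|\le\rho^{2\eta'}$.
So one of $X^\top-Y$, $SY$ and $(XS)^\top$ has norm $\gtrsim\rho^{\eta-\eta'}$.
The product of $D$ with each of them is $O(1)$.
Given $(S,X,Y)$, the matrix $D$ thus lies in a slab of volume $O(\rho^{he\eta'+\eta'-\eta})=O(\rho^{-\eta/2})$.

Finally, $\|X\|,\|Y\|\lesssim\rho^2$ and $f_{h,m,0}(S,X,Y)\le1$.
After rescaling, Proposition~\ref{prop:core} bounds the volume of these $(S,X,Y)$ by a power of $\log\rho$.
For $m=0$ there are no such points.
\end{proof}

\subsection{Application to the Full Model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r\ge p$.
Since $K(h_1,p)+K(h_2,p)\le K(h_1+h_2,p)$, Propositions~\ref{prop:wide} and~\ref{prop:core} show that $\{\delta\le\eps\}$ has prior mass $\asymp\eps^{d_r+hp}\ell^{K(h,p)}$.
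This gives \eqref{eq:case1}.

Let $r<p$.
Apply Propositions~\ref{prop:tall} and~\ref{prop:tied} with $m=r$ and $e=p-r$.
Then $e-h=p-n$ and $hm+he/2=h(p+r)/2$, which gives \eqref{eq:case2} with $\mu=1+\iota$.
In both cases Lemma~\ref{lem:stat} yields \eqref{eq:expansion}.
\end{proof}

\section{Prediction and Order Selection}
\label{sec:consequences}

\begin{corollary}[Regret and Bayes factors]
Under the assumptions of Theorem~\ref{thm:main}, the expected cumulative log-loss of the Bayesian predictor exceeds that of the true Kalman filter by
$\lambda\log T-(\mu-1)\log\log T+O(1)$.
If $r\ge1$ and the prior on $\mathcal P_r$ satisfies the same assumptions, the Bayes factor of order $n$ against order $r$ is
$T^{-(\lambda-d_r/2)}(\log T)^{\mu-1}e^{O_{\mathbb P}(1)}$.
\end{corollary}

\begin{proof}
By the chain rule for densities, the excess loss is $F_T+\mathcal L_T(\theta_0)$.
For the Bayes factor, apply \eqref{eq:expansion} at both orders; at order $r$ the pair is $(d_r/2,1)$.
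\end{proof}

For $n\ge p$, BIC based on the model dimension $d_n$ charges $p\log T$ for each further state.
The marginal likelihood charges half of this when $r\ge p$, and a quarter when the data are white noise.

\section{Validation on Small Models}

Two cases can be computed directly from \eqref{eq:acov}.
For $r=0$ and $n=1$, normalize $P=1$.
Apart from $\Gamma_0$, the discrepancy is comparable to $|A|\,\|C\|^2$.
Its sublevel volume has order $\eps^{1/2}$ for $p=1$, $\eps\ell$ for $p=2$, and $\eps$ for $p\ge3$, as \eqref{eq:case2} predicts.

For $p=r=1$ and $n=2$, diagonalize $A$ near $\theta_\circ$, so that $\Gamma_k=\sum_{i=1}^2c_i(PC^\top)_i\,a_i^k$ for $k\ge1$.
There are three regular conditions, on $\Gamma_0$, $a_1$ and $c_1(PC^\top)_1$.
The remaining condition is on the product $a_2\,c_2\,(PC^\top)_2$ of three independent coordinates.
The local volume is $\eps^4\ell^2$, which agrees with $\lambda=2$ and $\mu=3$ in \eqref{eq:case1}.

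\section{Conclusion}

Theorem~\ref{thm:main} gives the free energy of the latent linear Gaussian model up to a bounded remainder, for all dimensions and a generic true system of every order.
It supplies the full table of generic coefficients that the singular BIC requires.
The answer depends on whether the true states span the observation space.
If they do, redundant states with vanishing poles produce a large multiplicity.
If they do not, the loadings on the unused directions enter quadratically, which lowers the coefficient and removes all but at most one logarithm.
The theorem does not cover degenerate true systems, or priors whose support reaches unit roots or singular noise covariances.

\end{document}
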